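# How Tensor Recovery via Nuclear $p$-Norms Depends on $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of Gaussian measurements needed to recover a rank-1 tensor of order $d$ and size $n\times\cdots\times n$ by nuclear $p$-norm minimization depends on $p$. An underdetermined system can recover all rank-1 tensors only if $1<p\le d$, and in this range we find the threshold up to constants. For a random rank-1 tensor we find the threshold up to constants for every $1<p<\infty$. It is linear in $n$ only when $p=2$. For even $p$ we also find the exponent of the threshold for the theta body relaxations at every fixed level.

## Introduction

Let $X=(\mathbb R^n)^{\otimes d}$ with $d\ge2$, and let $C\subset X$ be the unit ball of a norm. Given measurements $A_1,\dots,A_m\in X$, we say that $x\in X$ is *recovered* if it is the only solution of
$$\min\|y\|_C\quad\text{s.t.}\quad \langle A_i,y\rangle=\langle A_i,x\rangle,\quad i=1,\dots,m .$$
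For the matrix nuclear norm, $O(n)$ Gaussian measurements recover a rank-1 matrix [6]. The tensor nuclear norm is NP-hard to compute [8], and Rauhut and Stojanac [17] proposed replacing its unit ball by the theta bodies of [9].

Röhrich and Zhou [18] extended this construction to the nuclear $p$-norms for $p=1$, $p=\infty$ and all even $p$. The unit ball of the nuclear $p$-norm is
$$B_p=\operatorname{conv}\{y_1\otimes\cdots\otimes y_d:\|y_j\|_p=1\}.$$
Their recovery results and experiments concern $p=2$ and $p=\infty$. Other work on these norms studies their approximation [10] and their ideals [7]. We know of no recovery threshold for any $p\notin\{1,2,\infty\}$.

The bodies $B_p$ differ only in how rank-1 tensors are normalized. We ask how many measurements this choice costs. The first answer concerns the recovery of all rank-1 tensors from the same measurements.

**Theorem 1.** *Let $C=B_p$.*

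1. *If $p=1$ or $d<p\le\infty$, no system of fewer than $n^d$ measurements recovers all rank-1 tensors.*
2. *If $1<p\le d$, put*
$$\omega=\begin{cases}1+(d-1)(2/p-1),&p\le2,\\ \max\{\lceil p\rceil-1,\ 1+d(1-2/p)\},&p>2.\end{cases}$$
*There are $c_1,c_2>0$, depending on $p$ and $d$, with the following property. As $n\to\infty$, the probability that $m$ Gaussian measurements recover all rank-1 tensors tends to $0$ if $m\le c_1n^\omega$ and to $1$ if $m\ge c_2n^\omega$.*

A single tensor $x$ has a sharp threshold $m_0(C,x)$, recalled in Section 1.3. For an integer $e\ge3$ and $0<\kappa<e$, put $q_e=2p+2-3e$ and
$$f_e(\kappa)=\max_{0\le\theta\le1}\min\{e\theta,\ \kappa\theta+(1-\theta)q_e\}=\begin{cases}\kappa,&q_e\le\kappa,\\[2pt] \dfrac{e\,q_e}{q_e+e-\kappa},&q_e>\kappa.\end{cases}$$
In the next two theorems $\epsilon\in(0,1)$ is fixed, and $x$ is the tensor product of $d$ independent standard Gaussian vectors. Implied constants do not depend on $n$.

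**Theorem 2.** *Let $1<p<\infty$. With probability at least $1-\epsilon$ we have $m_0(B_p,x)\asymp n^\alpha$, where*
$$\alpha=\begin{cases}1+(d-1)(2/p-1),&p\le2,\\ \max\{2-\frac1{p-1},\ f_3(1),\dots,f_d(1)\},&p>2.\end{cases}$$

**Theorem 3.** *Let $p$ be even, fix $k\ge p/2$, and put*
$$\beta=\max\{2-\tfrac1{p-1},\ f_3(\tfrac32),\dots,f_d(\tfrac d2)\}.$$
*With probability at least $1-\epsilon$,*
$$n^{\beta-\epsilon}\lesssim m_0(\mathrm{TH}_k(I_p),x)\lesssim n^\beta(\log n)^{2d+1}.$$
*Moreover, $m_0(\mathrm{TH}_k(I_p),\mathbf e_1^{\otimes d})\gtrsim n^{d-\epsilon}$ if $p\ge4$.*

Some values of $(\alpha,\beta)$ are as follows.

| | $p=2$ | $p=4$ | $p=6$ | $p=8$ |
|---|---|---|---|---|
| $d=2$ | $1,\ 1$ | $5/3,\ 5/3$ | $9/5,\ 9/5$ | $13/7,\ 13/7$ |
| $d=3$ | $1,\ 3/2$ | $5/3,\ 5/3$ | $15/7,\ 30/13$ | $27/11,\ 18/7$ |
| $d=4$ | $1,\ 2$ | $5/3,\ 2$ | $15/7,\ 30/13$ | $8/3,\ 3$ |

Thus $\alpha=1$ only for $p=2$, and no fixed level improves the exponent of level $p/2$. Since $f_e$ is strictly increasing, $\beta=\alpha$ holds exactly when $d=2$ or $(d,p)=(3,4)$. At $p=2$ we obtain the exponent $d/2$ familiar from other sum of squares problems on tensors [5, 13, 16]. In particular, the linear bound conjectured in [18] fails for theta bodies of fixed level when $d\ge3$. Our upper bounds concern rank 1 only.

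The exponents for $p>2$ come from the small entries of the factors. At a vector $v$, the $\ell_p$-sphere has curvature of order $|v(i)|^{p-2}$ in direction $i$. A normal vector of $B_p$ must therefore be small on blocks where $e$ of the factors are small, and each $e$ contributes one term to the maximum. Section 2 makes this precise and constructs matching normal vectors. Section 3 deduces the theorems.

## 1 Preliminaries

We fix notation, recall the theta bodies, and collect the Gaussian estimates that we need.

### 1.1 Notation

Constants $c,c'$ and the constants in $\lesssim$ and $\asymp$ may depend on $p,d,k,\epsilon$ and on the number $K$ below, but on no dimension. We write $A(y_1,\dots,y_d)=\langle A,y_1\otimes\cdots\otimes y_d\rangle$ and $\|A\|_{C^*}=\max_{y\in C}\langle A,y\rangle$. The letter $G$ denotes a standard Gaussian tensor in $X$, and $\nu=n^{1/2-1/p}$.

Throughout, $x=x_1\otimes\cdots\otimes x_d$ is scaled so that $\|x_j\|_p=1$. For $1<p<\infty$, put $\xi_j(i)=\operatorname{sgn}(x_j(i))|x_j(i)|^{p-1}$ and $\xi=\xi_1\otimes\cdots\otimes\xi_d$. Every $y_j\in\mathbb R^n$ splits as
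$$y_j=a_jx_j+u_j,\qquad a_j=\langle\xi_j,y_j\rangle,\quad u_j\in\xi_j^\perp. \tag{1.1}$$
This gives $G=\sum_{S\subset[d]}G_S$, where $G_S(y_1,\dots,y_d)$ is the value of $G$ at the arguments $u_j$ for $j\in S$ and $a_jx_j$ for $j\notin S$. For $p=2$, such splittings are used to describe subgradients in [21, 11].

**Definition 1.1.** The tensor $x$ is *$K$-typical* if each factor, with its entries sorted by increasing absolute value, satisfies
$$n^{1/p}|x_j(i)|\ge\frac{i}{Kn}\ \ (i\le n),\qquad n^{1/p}|x_j(i)|\le\frac{Ki}n\ \ (i\le n/2),\qquad \sum_i|x_j(i)|^{2p}\le\frac Kn .$$

All our bodies are invariant under permutations in each mode, so we take the factors to be sorted. The first condition and Hölder's inequality applied to the third give
$$\|x_j\|_2\asymp\nu,\qquad\|\xi_j\|_2\lesssim\nu^{-1}. \tag{1.2}$$

**Lemma 1.2.** *For some $K=K(p,d,\epsilon)$, a product of independent Gaussian vectors is $K$-typical with probability at least $1-\epsilon$.*

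*Proof.* Let $g$ be one factor before scaling, and let $\Psi(t)\asymp\min(t,1)$ be the distribution function of the absolute value of a standard Gaussian. After sorting, the numbers $\Psi(|g(i)|)$ are jointly distributed as $\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent exponential variables. Almost surely $0<\inf_i\Gamma_i/i\le\sup_i\Gamma_i/i<\infty$.

Hence, with probability at least $1-\epsilon/d$, we have $\Psi(|g(i)|)\asymp i/n$ for all $i$, as well as $\|g\|_p^p\asymp n$ and $\|g\|_{2p}^{2p}\lesssim n$. The last bound gives $|g(i)|\lesssim1$ for $i\le n/2$. The three conditions follow. ∎

### 1.2 Theta Bodies

For an ideal $I$, let $\Sigma_k(I)$ be the cone of sums of squares of polynomials of degree at most $k$, taken modulo $I$. A *pseudo-expectation of degree $2k$ modulo $I$* is a linear functional $L$ on the residue classes of polynomials of degree at most $2k$, with $L(1)=1$ and $L\ge0$ on $\Sigma_k(I)$. The theta body $\mathrm{TH}_k(I)$ is the closure of the set of vectors of first moments of such functionals.

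Let $I_0$ be the ideal of rank-1 binomials. It is the kernel of the substitution $y\mapsto y_1\otimes\cdots\otimes y_d$; see [7, Theorem 3.4]. For even $p$, the ideal of [18] is
$$I_p=I_0+\Big\langle\sum_{\mathbf i}y_{\mathbf i}^p-1\Big\rangle .$$
We always take $k\ge p/2$. Modulo $I_p$,
$$p\,(1-\langle\xi,y\rangle)\equiv\sum_{\mathbf i}\big(y_{\mathbf i}^p-p\,x_{\mathbf i}^{p-1}y_{\mathbf i}+(p-1)x_{\mathbf i}^p\big).$$
Each summand is a nonnegative univariate polynomial, hence a sum of squares. Thus $\mathrm{TH}_k(I_p)\supset B_p$ is a bounded symmetric convex body with every unit rank-1 tensor on its boundary.

We also need a relaxation of $B_\infty$ in $(\mathbb R^s)^{\otimes e}$, for $2\le e\le d$. Let $Q$ be the set of tensors $L(z_1\otimes\cdots\otimes z_e)$, where $L$ is a pseudo-expectation of degree $2kd$ modulo $\langle z_j(i)^2-1\rangle$. Both $B_\infty$ and $Q$ are convex bodies invariant under signed permutations in each mode. By convexity, they are mapped into themselves when a mode is multiplied by a diagonal matrix with entries in $[-1,1]$.

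### 1.3 Gaussian Estimates

For $x\in\partial C$, define the normal cone and the threshold by
$$\mathcal N(C,x)=\{A:\langle A,y\rangle\le\langle A,x\rangle\ \ \forall y\in C\},\qquad m_0(C,x)=\mathbb E\operatorname{dist}(G,\mathcal N(C,x))^2 .$$
The number $m_0$ is the statistical dimension of the descent cone at $x$.

**Theorem 1.3.** *Take $m$ independent standard Gaussian measurements, and let $t>0$.*

1. [1, Theorem 7.1] *If $m\ge m_0+t$, then $x$ is recovered with probability at least $1-4\exp(-t^2/(8m_0+8t))$. If $m\le m_0-t$, then recovery fails with at least this probability.*
2. (Gordon; see [19]) *Let $\mathcal X\subset\partial C$ and $w=\mathbb E\sup_{x\in\mathcal X}\operatorname{dist}(G,\mathcal N(C,x))$. If $\sqrt{m-1}>w+t$, then all points of $\mathcal X$ are recovered with probability at least $1-\exp(-t^2/2)$.*

In the second part, $w$ bounds the Gaussian width of the union of the descent cones. Indeed, $\langle G,v\rangle\le\|G-A\|_2$ for a unit descent direction $v$ and a normal vector $A$ at the same point.

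The lower bounds for theta bodies rest on a theorem of Potechin and Rajendran. A version on the sphere was announced in [12].

**Theorem 1.4** ([16, Theorem 1.3, Corollary 1.4]). *Fix $e\ge2$, an even $D$ and $\epsilon>0$, and let $H\in(\mathbb R^s)^{\otimes e}$ be standard Gaussian. With probability tending to $1$ as $s\to\infty$, there is a pseudo-expectation $L$ of degree $D$ modulo $\langle v(i)^3-v(i)\rangle$ with $L(H(v,\dots,v))\ge s^{3e/4-\epsilon}$.*

The variables in [16] are ours divided by $s^{1/2-O(\epsilon)}$. The functional is built by pseudo-calibration, so it satisfies the cubic equations exactly [16, Section 2.2]. It satisfies a norm constraint only approximately, and we do not use that constraint.

**Lemma 1.5.** *Let $H$ be a standard Gaussian tensor of order $e\le d$.*

1. *If all sides have length at most $s$ and $1<p\le2$, then $\mathbb E\|H\|_{B_p^*}^2\lesssim s^{2-2/p}$.*
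2. *If $e\ge2$ and all sides have length $s$, then $\mathbb E\|H\|_{B_\infty}\lesssim s^{(e-1)/2}$ and $\mathbb E\|H\|_Q\lesssim s^{e/4+\epsilon}$.*

*Proof.* 1. In the Euclidean unit ball we have $\|\bigotimes y_j-\bigotimes y_j'\|_2^2\le e\sum\|y_j-y_j'\|_2^2$. The Sudakov–Fernique inequality gives $\mathbb E\|H\|_{B_p^*}\le e^{3/2}\,\mathbb E\|g\|_{p/(p-1)}$ for a standard Gaussian $g\in\mathbb R^s$. The norm is 1-Lipschitz, so its variance is at most 1.

2. Choose random signs in modes $2,\dots,e$ and optimal signs in the first mode. Khintchine's inequality gives $\|A\|_{B_\infty^*}\gtrsim\sum_i\|A(\mathbf e_i,\cdot)\|_2$. By duality $\|H\|_{B_\infty}\lesssim\max_i\|H(\mathbf e_i,\cdot)\|_2$, which proves the first bound.

For the second, take $L$ from Theorem 1.4 with $D=4kd$. Substitute $z_j(i)=v(i)+(1-v(i)^2)\chi_{ji}$ and average over independent signs $\chi_{ji}$. Since $z_j(i)^2\equiv1$, we get $L(v^{\otimes e})\in Q$. Hence $\mathbb E\|H\|_{Q^*}\gtrsim s^{3e/4-\epsilon/2}$.

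Only scalar maps commute with the symmetries of $Q$, so $Q$ is in $\ell$-position up to scaling. The $MM^*$-estimate [2, Section 7.1] then states that
$$\mathbb E\|H\|_Q\cdot\mathbb E\|H\|_{Q^*}\lesssim s^e\log(2s),$$
and the bound follows. This use of the $MM^*$-estimate is taken from [3]. ∎

## 2 Geometry of Normal Cones

Section 2.1 gives three restrictions on normal vectors at a rank-1 tensor. Section 2.2 constructs normal vectors of $B_p$, and Section 2.3 does the same for the theta bodies.

### 2.1 Restrictions on Normal Vectors

In this subsection $A$ is a normal vector at $x$ and $\tau=\langle A,x\rangle\ge0$. We use the following cancellation. If $\chi\in\{\pm1\}^e$ is uniform among the sign vectors with a prescribed product, then $\prod_{j\in U}\chi_j$ has mean zero for $\emptyset\ne U\subsetneq[e]$.

**Lemma 2.1.** *Let $1<p\le\infty$ and $A\in\mathcal N(B_p,\mathbf e_1^{\otimes d})$. If exactly $e$ entries of $\mathbf i=(i_1,\dots,i_d)$ differ from $1$, and $1\le e<p$, then $A_{\mathbf i}=0$.*

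*Proof.* Evaluate $A$ at $\mathbf e_1+t\chi_j\mathbf e_{i_j}$ in those $e$ modes and at $\mathbf e_1$ in the others, where $0<t<1$. Averaging over $\chi$ gives $\tau\pm t^eA_{\mathbf i}\le\tau(1+t^p)^{e/p}$. For $p=\infty$ the right side is $\tau$. Subtract $\tau$, divide by $t^e$ and let $t\to0$. ∎

**Remark 2.2.** For $p=\infty$, the same proof shows that the normal cone is a ray whenever each $x_j$ has a unique entry of largest absolute value. Then $m_0=n^d-\frac12$. For rank 1, this explains the failure of $p=\infty$ on general tensors in the experiments of [18].

**Lemma 2.3.** *Let $2<p<\infty$ and $A\in\mathcal N(B_p,x)$. For all $v,w\in\mathbb R^n$,*
$$A(v,w,x_3,\dots,x_d)\le(p-1)\,\tau\Big(\sum_i|x_1(i)|^{p-2}v(i)^2\Big)^{1/2}\Big(\sum_i|x_2(i)|^{p-2}w(i)^2\Big)^{1/2}.$$

*Proof.* Average the values of $A$ at $(x_1+tv,x_2+tw,x_3,\dots)$ and $(x_1-tv,x_2-tw,x_3,\dots)$. Since $rr'\le1+(r^p+r'^p-2)/p$ for $r,r'\ge0$, we obtain
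$$t^2A(v,w,x_3,\dots,x_d)\le\frac\tau{2p}\sum_\pm\big(\|x_1\pm tv\|_p^p+\|x_2\pm tw\|_p^p-2\big).$$
Divide by $t^2$ and let $t\to0$. This gives the claim with the arithmetic mean of the two sums in place of their geometric mean. Now replace $(v,w)$ by $(\lambda v,w/\lambda)$ and optimize over $\lambda>0$. ∎

**Lemma 2.4.** *Let $2\le p<\infty$, let $(C,R)$ be $(B_p,B_\infty)$ or $(\mathrm{TH}_k(I_p),Q)$, and let $A\in\mathcal N(C,x)$. Let $2\le e\le d$, and let $J_1,\dots,J_e\subset[n]$ be sets of size $s$ with $0<\mu\le|x_j(i)|\lesssim\mu$ for $i\in J_j$. Let $A'$ be the restriction of $A(\cdot,\dots,\cdot,x_{e+1},\dots,x_d)$ to $J_1\times\cdots\times J_e$. Then*
$$\langle A',Z\rangle\lesssim\tau s\mu^{p-e}\qquad\text{for all }Z\in R .$$

*Proof.* Put $\eta=\max_j\sum_{i\in J_j}|x_j(i)|^p$, so that $\eta\le1$ and $\eta\lesssim s\mu^p$. For $t\in\{0,2\}^e$, let $x[t]$ arise from $x$ by multiplying the entries of $x_j$ in $J_j$ by $t_j$. Since $B_p\subset C$,
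$$\langle A,x[t]\rangle\le\tau(1+2^p\eta)^{e/p}\le\tau(1+c\eta).$$
The tensors $x[t]$ have average $x$. Therefore $\langle A,x[0]\rangle\ge\tau(1-2^ec\eta)$.

Let $x\circ Z$ have entries $x_{\mathbf i}Z_{i_1\dots i_e}$ on $J_1\times\cdots\times J_e\times[n]^{d-e}$ and zeros elsewhere. We claim that $x[0]+x\circ Z\in C$.

To see this, multiply the entry $x_j(i)$ by $\chi_jz_j(i)$ for $j\le e$ and $i\in J_j$. When all $z_j(i)$ are signs, the result is a unit rank-1 tensor. For even $p$, this substitution maps $I_p$ into $\langle z_j(i)^2-1\rangle$ and multiplies degrees by at most $d$. Apply the expectation or pseudo-expectation that defines $Z$, and average over $\chi$ with product $1$. The resulting point of $C$ is $x[0]+x\circ Z$.

It follows that $\langle A,x\circ Z\rangle\le2^ec\,\tau\eta$. Apply this to the element of $R$ with entries $Z_{i_1\dots i_e}\prod_{j\le e}(\mu/x_j(i_j))$. The left side becomes $\mu^e\langle A',Z\rangle$. ∎

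### 2.2 Normal Vectors of $B_p$

Let $1<p<\infty$. With the splitting (1.1), define
$$\Delta_j(u_j)=\begin{cases}\|u_j\|_p^2,&p<2,\\ \sum_i\big(|x_j(i)|^{p-2}u_j(i)^2+|u_j(i)|^p\big),&p\ge2.\end{cases}$$
For $p\ge2$ there is $c>0$ such that, for all real $r$ and $t$,
$$|r+t|^p\ge|r|^p+p\operatorname{sgn}(r)|r|^{p-1}t+c\,(|r|^{p-2}t^2+|t|^p). \tag{2.1}$$
Indeed, $(|1+t|^p-1-pt)/(t^2+|t|^p)$ is positive for $t\neq0$ and has positive limits at $0$ and $\pm\infty$.

**Lemma 2.5.** *Suppose $|W(y_1,\dots,y_d)|\le\tau\sum_j\Delta_j(u_j)$ whenever all $\|y_j\|_p=1$. Then $\operatorname{dist}(W,\mathcal N(B_p,x))\lesssim\tau\|\xi\|_2$.*

*Proof.* We first show that $\Delta_j(u_j)\lesssim1-|a_j|$. We may assume $a_j\ge0$. For $p<2$, uniform convexity of $\ell_p$ [4] gives
$$\tfrac12(1+a_j)\le\|\tfrac12(x_j+y_j)\|_p\le1-c\|y_j-x_j\|_p^2 .$$
For $p\ge2$, summing (2.1) over the coordinates gives $c\,\Delta_j(y_j-x_j)\le p(1-a_j)$. In both cases the claim follows from $u_j=(y_j-x_j)+(1-a_j)x_j$.

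Hence $\sum_j\Delta_j\le c'(1-\prod_j|a_j|)$. The form $W+c'\tau\xi$ is therefore at most $c'\tau$ on $B_p$, with equality at $x$. So it lies in $\mathcal N(B_p,x)$. ∎

For the rest of Section 2, let $p\ge2$ and let $x$ be $K$-typical. For dyadic $\sigma\in[1/n,1]$, the sets $J(\sigma)=\{i:\sigma n/2<i\le\sigma n\}$ partition $[n]$.

A *box* $b$ consists of a set $S\subset[d]$ of size $e\ge2$ and such a number $\sigma_j$ for each $j\in S$. Put $P=\prod_{j\in S}\sigma_j$ and $V=n^eP$. Let $u_j'$ be the restriction of $u_j$ to $J(\sigma_j)$, and define $G_b$ like $G_S$ with $u_j'$ in place of $u_j$. Then
$$G_b(y_1,\dots,y_d)=H_b\big((u_j')_{j\in S}\big)\prod_{j\notin S}a_j\|x_j\|_2, \tag{2.2}$$
where $H_b$ is a standard Gaussian tensor on $\prod_{j\in S}J(\sigma_j)$.

By (1.2), the maps $y_j\mapsto u_j$ and $y_j\mapsto a_j\|x_j\|_2$ have bounded Euclidean operator norm. Thus $\mathbb E\|G_b\|_2^2\lesssim V$, and likewise $\mathbb E\|G_S\|_2^2\lesssim n$ for $|S|\le1$. We have $G=\sum_bG_b+\sum_{|S|\le1}G_S$, and the distance to a convex cone is subadditive. Hence
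$$\sqrt{m_0(C,x)}\lesssim\sqrt n+\sum_b\sqrt{m_b(C)},\qquad m_b(C):=\mathbb E\operatorname{dist}(G_b,\mathcal N(C,x))^2\lesssim V. \tag{2.3}$$

Put $\zeta_j=\nu^{-2}\|u_j'\|_2^2$. Typicality and the power mean inequality give
$$\Delta_j\gtrsim\sigma_j^{p-2}\zeta_j+\sigma_j^{1-p/2}\zeta_j^{p/2}=\sigma_j^{p+1}\big(\zeta_j/\sigma_j^3+(\zeta_j/\sigma_j^3)^{p/2}\big).$$
Consequently
$$\sigma_j^{p+1-3r}\zeta_j^r\lesssim\Delta_j\qquad\text{for }1\le r\le p/2. \tag{2.4}$$

**Proposition 2.6.** *If $w_j\in[\frac1p,\frac12]$ for $j\in S$ and $\sum_jw_j\ge1$, then*
$$m_b(B_p)\lesssim n\,\max_{j\in S}\sigma_j\cdot\prod_{j\in S}\sigma_j^{3-2(p+1)w_j}.$$

*Proof.* Let all $\|y_j\|_p=1$, so that $|a_j|\le1$ and $\Delta_j\lesssim1$. By (2.2), and by (2.4) with $r=1/(2w_j)$,
$$|G_b(y_1,\dots,y_d)|\lesssim\nu^d\|H_b\|_{B_2^*}\prod_{j\in S}\zeta_j^{1/2}\lesssim\nu^d\|H_b\|_{B_2^*}\prod_{j\in S}\sigma_j^{3/2-(p+1)w_j}\Delta_j^{w_j}.$$
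Moreover $\prod\Delta_j^{w_j}\lesssim\sum\Delta_j$. Apply Lemma 2.5, the bound $\|\xi\|_2\lesssim\nu^{-d}$ and Lemma 1.5(1). ∎

### 2.3 Normal Vectors of Theta Bodies

Let $p=2h$ be even, and write $g\preceq g'$ if $g'-g$ is a sum of squares. Hurwitz [14] wrote $\frac1r\sum_{i=1}^r t_i^r-\prod_{i=1}^r t_i$ as a sum of terms $(t_i-t_j)^2$, each multiplied by a polynomial with nonnegative coefficients. For sums of squares $g_i$ and $g$, this gives the first of the inequalities
$$\prod_{i=1}^rg_i\preceq\frac1r\sum_{i=1}^rg_i^r,\qquad\Big(\sum_{i=1}^lg_i\Big)^h\preceq l^{h-1}\sum_{i=1}^lg_i^h,\qquad g^r\preceq g+g^h\quad(1\le r\le h). \tag{2.5}$$
The second follows by expanding the power. For the third with $h\ge2$, apply the first to $g^{r-1}\cdot1^{h-r}$ and multiply by $g$.

Fix a box. For nonempty $T\subset S$, put
$$r_T=\min(|T|,h),\qquad\gamma_T=\prod_{j\in T}\sigma_j^{(p+1)/r_T-3}.$$

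**Proposition 2.7.** *Let $S=T\sqcup T'$ with both parts nonempty. Suppose that $\Lambda>0$ satisfies*
$$\big\|H_b\big(\cdot,(u_j')_{j\in T'}\big)\big\|_2^2\preceq\Lambda\prod_{j\in T'}\|u_j'\|_2^2,$$
*where the modes in $T$ are left free. Then*
$$\operatorname{dist}\big(G_b,\mathcal N(\mathrm{TH}_k(I_p),x)\big)^2\lesssim\frac{\Lambda}{\gamma_T\gamma_{T'}}.$$

*Proof.* We first set all $a_j=1$ and work with polynomials in $u_j\in\xi_j^\perp$. Put $E=\prod_j\|x_j+u_j\|_p^p-1$. For fixed $r$, (2.1) is a univariate polynomial inequality in $t$. Hence $1+c\Delta_j\preceq\|x_j+u_j\|_p^p$, and multiplying these inequalities gives
$$\prod_{j\in U}\Delta_j\preceq c'E\qquad\text{for }\emptyset\ne U\subset[d]. \tag{2.6}$$
By (2.5), the derivation of (2.4) is valid for $\preceq$ when $r$ is an integer.

For $j\in T$ put $\phi_j=\sigma_j^{(p+1)/r_T-3}\zeta_j$, and let $F_T=\prod_{j\in T}\phi_j$. Define $F_{T'}$ likewise. By (2.4), $\phi_j^{r_T}\preceq c\Delta_j$. Since $\sigma_j\le1$ and $r_T\le h$, we also have $\phi_j^h\preceq\sigma_j^{p+1-3h}\zeta_j^h\preceq c\Delta_j$. Split $T$ into $r_T$ nonempty parts $U_i$. Then (2.5) gives
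$$F_T\preceq c\sum_i\prod_{j\in U_i}\Delta_j,\qquad F_T^h\preceq c\prod_{j\in T}\Delta_j ,$$
and the same holds for $T'$. As $T$ and $T'$ are disjoint, (2.5) and (2.6) show that $F=F_T+F_{T'}+F_TF_{T'}$ satisfies $F+F^h\preceq cE$.

Put
$$W=(\gamma_T\gamma_{T'}/\Lambda)^{1/2}\,\nu^{-e}H_b\big((u_j')_{j\in S}\big).$$
By hypothesis, $W=\langle\mathbf f,\mathbf g\rangle$ for vectors of polynomials with $\|\mathbf f\|_2^2=F_T$ and $\|\mathbf g\|_2^2\preceq F_{T'}$. Thus $2W\preceq F_T+F_{T'}$, and $W^2\preceq F_TF_{T'}$ by Lagrange's identity. For a sufficiently small constant $\lambda\in(0,1)$, the polynomial $\Phi=1+\lambda F$ therefore satisfies
$$(1+\lambda W)^2\preceq\Phi,\qquad\Phi^h\preceq1+2^h\lambda(F+F^h)\preceq1+E .$$

The polynomials $\Phi-(1+\lambda W)^2$ and $1+E-\Phi^h$ have degree at most $2$ and $2h$, respectively, in each $u_j$. Leading forms of squares cannot cancel, so the polynomials being squared have degree at most $1$ and $h$ in each $u_j$. Homogenize each $u_j$ with $a_j$. A form of degree $l$ in every $y_j$ is a form of degree $l$ in the tensor entries, unique modulo $I_0$.

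In this way $1+E$ becomes $\sum y_{\mathbf i}^p$, and $\Phi$ becomes a quadratic form. The polynomial $1+\lambda W$ becomes the linear form
$$A=\xi+\lambda W\prod_{j\notin S}a_j .$$
We have shown that $\Phi-A^2\in\Sigma_1(I_p)$, hence $\Phi\in\Sigma_1(I_p)$, and that $1-\Phi^h\in\Sigma_h(I_p)$. The identities
$$h(1-\Phi)=(1-\Phi^h)+(1-\Phi)^2\sum_{i=0}^{h-2}(h-1-i)\Phi^i,$$
$$2(1-A)=(1-A)^2+(\Phi-A^2)+(1-\Phi)$$
now give $1-A\in\Sigma_h(I_p)$. Since $\langle A,x\rangle=1$, the tensor $A$ is normal to $\mathrm{TH}_k(I_p)$ at $x$.

By (2.2), $G_b=\tau(A-\xi)$ with $\tau\asymp\nu^d(\Lambda/(\gamma_T\gamma_{T'}))^{1/2}$. So the distance is at most $\tau\|\xi\|_2$, and (1.2) finishes the proof. ∎

To find $\Lambda$ we use a rectangular version of the reshuffling argument of [5, 13].

**Lemma 2.8.** *Let $H$ be a standard Gaussian tensor of size $s_0\times s_1\times s_2$. There is a random number $\Lambda$ with $\|H(\cdot,v,w)\|_2^2\preceq\Lambda\|v\|_2^2\|w\|_2^2$ and*
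$$\mathbb E\Lambda\lesssim\big(s_0+s_1+s_2+\sqrt{s_0s_1s_2}\big)\sqrt{\log(2s_1s_2)}.$$

*Proof.* Let $H_1,\dots,H_{s_0}$ be the slices, and put $M=\sum_iH_i\otimes H_i^{\mathsf T}$. Then
$$\|H(\cdot,v,w)\|_2^2=s_0\|v\|_2^2\|w\|_2^2+(v\otimes w)^{\mathsf T}(M-\mathbb EM)(w\otimes v).$$
So we may take $\Lambda=s_0+\|M-\mathbb EM\|$, with the operator norm.

Let $H'$ be an independent copy of $H$. Jensen's inequality, followed by the rotation $(H,H')\mapsto(H+H',H-H')/\sqrt2$, gives
$$\mathbb E\|M-\mathbb EM\|\le2\,\mathbb E\Big\|\sum_iH_i\otimes H_i'^{\mathsf T}\Big\| .$$
Given $H'$, the last matrix is a Gaussian series with variance parameter
$$\rho=\max\Big\{s_2\Big\|\sum_iH_i'^{\mathsf T}H_i'\Big\|,\ s_1\Big\|\sum_iH_i'H_i'^{\mathsf T}\Big\|\Big\}.$$
Its expected norm is at most $\sqrt{2\rho\log(2s_1s_2)}$ by [20, Theorem 4.1.1]. Finally, Lemma 1.5(1) gives $\mathbb E\rho\lesssim s_0s_1s_2+s_1^2+s_2^2$. ∎

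## 3 The Sufficient Number of Measurements

Section 3.1 proves the lower bounds for Gaussian measurements. Sections 3.2–3.4 complete the proofs of Theorems 1–3 in turn. By Lemma 1.2, we may replace the random tensor in Theorems 2 and 3 by a $K$-typical one.

### 3.1 Lower Bounds

The next lemma localizes an argument used for sums of norms in [15].

**Lemma 3.1.** *Let $\Pi:X\to\mathbb R^V$ have orthonormal rows, let $H=\Pi G$, and let $R\subset\mathbb R^V$ be a symmetric convex body. Suppose that*
$$\langle\Pi A,Z\rangle\le M\,\frac{\langle A,x\rangle}{\|x\|_2}\qquad\text{for all }A\in\mathcal N(C,x),\ Z\in R .$$
*Then*
$$m_0(C,x)\gtrsim\min\Big\{V,\ \Big(\frac V{M\,\mathbb E\|H\|_R}\Big)^2\Big\}.$$

*Proof.* With probability at least $1/5$ we have $\|H\|_R\le4\,\mathbb E\|H\|_R$, $\|H\|_2^2\ge V/10$ and $\langle G,x\rangle\le2\|x\|_2$. Assume this event. Let $A$ be the point of the cone nearest to $G$, and put $r=\|G-A\|_2$.

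Either $r^2\ge\|H\|_2^2/4\ge V/40$, or $\langle\Pi A,H\rangle\ge\|H\|_2^2/2$. In the second case, taking $Z=H/\|H\|_R$ gives
$$\frac V{80\,M\,\mathbb E\|H\|_R}\le\frac{\langle A,x\rangle}{\|x\|_2}\le r+2 .$$
The cone lies in a half-space, so $m_0\ge1/2$. This absorbs the additive constant. ∎

We apply the lemma four times, and may assume that $n$ is large. In (b) and (d), the triple $(C,R,\kappa)$ is either $(B_p,B_\infty,1)$ or $(\mathrm{TH}_k(I_p),Q,\frac e2-\epsilon)$. In both cases Lemma 1.5(2) gives $\mathbb E\|H\|_R\lesssim s^{(e-\kappa)/2}$.

**(a) Typical $x$ and $1<p\le2$.** Take $\Pi=\mathrm{id}$, $R=B_p$ and $M=\|x\|_2\asymp\nu^d$. Splitting $G$ into its fibers gives $\mathbb E\|G\|_{B_p}\lesssim n^{d-1+1/p}$. Hence
$$m_0(B_p,x)\gtrsim n^{1+(d-1)(2/p-1)}.$$

**(b) $x=\mathbf e_1^{\otimes d}$ and $p\ge2$.** Take $\Pi=\mathrm{id}$, $e=d$ and $s=n$. The substitution $y_j=n^{-1/p}z_j$ shows that $n^{-d/p}R\subset C$, so $M=n^{d/p}$ is allowed. Hence
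$$m_0(C,x)\gtrsim\min\{n^d,\ n^{\kappa+d(1-2/p)}\}.$$
For $p\ge4$ this proves the last claim of Theorem 3. For $2<p\le d$, Lemma 2.1 also gives $m_0(B_p,x)\ge(n-1)^{\lceil p\rceil-1}$. Together with (a) and Theorem 1.3(1), these bounds prove the failure statement in Theorem 1(2).

**(c) Typical $x$ and $p>2$.** Let $s=\sigma n\le n/2$. Let $\Pi$ contract mode $j$ with $x_j/\|x_j\|_2$ for all $j\ge3$ and then restrict to $[s]\times[\lfloor n/2\rfloor]$. By Lemma 2.3 and (1.2), we may take $R=B_2$ and $M\asymp\sigma^{(p-2)/2}$.

Here $V\asymp sn$ and $\mathbb E\|H\|_{B_2}\le\sqrt s\,\mathbb E\|H\|_2\le s\sqrt n$. Hence
$$m_0(B_p,x)\gtrsim\min\{\sigma n^2,\ n\sigma^{2-p}\}.$$
Choosing $\sigma\asymp n^{-1/(p-1)}$ gives the exponent $2-\frac1{p-1}$.

**(d) Typical $x$, $p\ge2$ and $3\le e\le d$.** Let $s=\sigma n\le n/4$ and $J_j=\{s+1,\dots,2s\}$. Let $\Pi$ contract the modes $j>e$ as in (c) and then restrict to $J_1\times\cdots\times J_e$. Lemma 2.4 applies with $\mu\asymp\sigma n^{-1/p}$. It allows $M\asymp s\mu^{p-e}\nu^e\asymp\sigma^{p+1-e}n^{e/2}$. Hence
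$$m_0(C,x)\gtrsim\min\{s^e,\ s^\kappa(n/s)^{q_e}\}.$$
Choosing $s\asymp n^\theta$ with the best $\theta$ gives the exponent $f_e(\kappa)$.

Finally, $f_e(\frac e2-\epsilon)\ge f_e(\frac e2)-\epsilon$. Also $m_0(\mathrm{TH}_k(I_p),x)\ge m_0(B_p,x)$, because the theta body has the smaller normal cone. Thus (a), (c) and (d) give the remaining lower bounds in Theorems 2 and 3.

### 3.2 Recovery of All Rank-1 Tensors

*Proof of Theorem 1.* 1. Let $v\ne0$ be orthogonal to all measurements. If $p>d$, choose $\mathbf i$ with $v_{\mathbf i}\ne0$, and let $x$ be the corresponding basis tensor. By Lemma 2.1 the normal cone at $x$ is a ray, so the norm is differentiable at $x$ with gradient $x$.

If $p=1$, the norm is the entrywise $\ell_1$-norm. Choose a rank-1 sign tensor $x$ with $\langle x,v\rangle\ne0$. Again the norm is differentiable at $x$ with gradient $x$. In both cases the norm decreases along $v$ or $-v$, so $x$ is not recovered.

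2. By Theorem 1.3(2), it remains to bound $\operatorname{dist}(G,\mathcal N(B_p,x))$ uniformly over all unit rank-1 tensors $x$.

Let $1<p\le2$ and $W=\sum_{|S|\ge2}G_S$. For unit $y_j$ we have $|a_j|\le1$ and $\|u_j\|_p\le2$. So Lemma 2.5 applies with $\tau\lesssim\|G\|_{B_p^*}$.

A rank-1 tensor $Y$ satisfies $\|Y\|_2\le\nu^{-d}\|Y\|_{B_p^*}$. We apply this to $\xi$ and to the tensors $G_S$ with $|S|\le1$, for which $\|G_S\|_{B_p^*}\le2\|G\|_{B_p^*}$. This gives
$$\operatorname{dist}(G,\mathcal N(B_p,x))\lesssim\nu^{-d}\|G\|_{B_p^*}. \tag{3.1}$$
By Lemma 1.5(1), the right side has second moment $\lesssim n^\omega$.

Now let $2<p\le d$. Define $\bar G_S$ like $G_S$, but with the orthogonal splitting of $y_j$ along $x_j$ and $x_j^\perp$. For unit $y_j$, these two components have Euclidean norm at most $\nu$ and $\nu\|u_j\|_p$, respectively. If $|S|\ge p$, then $\prod_{j\in S}\|u_j\|_p\lesssim\sum_j\|u_j\|_p^p$.

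So Lemma 2.5 applies to $W=\sum_{|S|\ge p}\bar G_S$ with $\tau\lesssim\nu^d\|G\|_{B_2^*}$. Since $\|\xi\|_2\le1$,
$$\operatorname{dist}(G,\mathcal N(B_p,x))\lesssim\nu^d\|G\|_{B_2^*}+\sum_{|S|<p}\|\bar G_S\|_2 .$$
Each $\|\bar G_S\|_2$ is at most the $B_2^*$-norm of the tensor obtained from $G$ by merging the modes in $S$. That norm does not depend on $x$, and its second moment is $\lesssim n+n^{|S|}$. The resulting bound has second moment $\lesssim n\nu^{2d}+n^{\lceil p\rceil-1}\lesssim n^\omega$. ∎

### 3.3 Recovery of Typical Tensors

*Proof of Theorem 2.* For $p\le2$ the upper bound follows from (3.1). For $p>2$ we estimate the sum in (2.3). By symmetry, it suffices to treat the boxes with $S=[e]$ and $\sigma_1=\max_j\sigma_j$.

Splitting a sum into two geometric series gives, for $\gamma>0$ and $Y,Y'>0$,
$$\sum_{P\in2^{\mathbb Z}}\min\{YP,\ Y'P^{-\gamma}\}^{1/2}\lesssim_\gamma(Y^\gamma Y')^{1/(2+2\gamma)}. \tag{3.2}$$

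*Case $e=2$.* Proposition 2.6 with $w_1=w_2=\frac12$, together with (2.3), gives
$$m_b\lesssim\min\{n^2P,\ n\sigma_1P^{2-p}\}.$$
By (3.2), the sum of $\sqrt{m_b}$ for fixed $\sigma_1$ is $\lesssim(n^{2-1/(p-1)}\sigma_1^{1/(p-1)})^{1/2}$. The sum over dyadic $\sigma_1\le1$ is therefore $\lesssim n^{\alpha/2}$.

*Case $e\ge3$.* For $1\le t\le\frac32$, put
$$w_2=\dots=w_e=\frac{2p+2-t}{2(p+1)e},\qquad w_1=w_2+\frac t{2(p+1)} .$$
These weights sum to $1$. They are at most $\frac12$, because $t\le(p+1)(e-2)/(e-1)$. If they are also at least $1/p$, Proposition 2.6 gives
$$m_b\lesssim n\,\sigma_1^{1-t}P^{(t-q_e)/e}. \tag{3.3}$$

If $q_e\le1$, take $t=1$. Every $\sigma_j$ then has a nonnegative exponent in (3.3). Raise any weight below $1/p$ to $1/p$. Its exponent stays nonnegative, since $3-2(p+1)/p>0$. Thus $m_b\lesssim n$, and these boxes contribute $\lesssim\sqrt n(\log n)^d\lesssim n^{\alpha/2}$.

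If $q_e>1$, take $1<t<\min(q_e,\frac32)$. Then $w_j>3/(2p+2)>1/p$. With $\rho=\sigma_1/P^{1/e}$ and $\gamma=(q_e-1)/e$, we obtain
$$m_b\lesssim\min\{n^eP,\ n\rho^{1-t}P^{-\gamma}\}.$$
Fix the ratios $\sigma_1/\sigma_j=2^{l_j}$ for $j\ge2$, so that $\rho=2^{(l_2+\dots+l_e)/e}$. Since $(e\gamma+1)/(1+\gamma)=f_e(1)$, the sum of $\sqrt{m_b}$ over $\sigma_1$ is, by (3.2),
$$\lesssim\big(n^{f_e(1)}\rho^{-(t-1)/(1+\gamma)}\big)^{1/2}.$$
The sum over $l_2,\dots,l_e\ge0$ converges, so these boxes also contribute $\lesssim n^{\alpha/2}$. ∎

### 3.4 Recovery via Theta Bodies

*Proof of Theorem 3.* There are $O((\log n)^d)$ boxes. By (2.3), it remains to show that $m_b(\mathrm{TH}_k(I_p))\lesssim n^\beta\log n$ for each box. Assume $S=[e]$ and $\sigma_1\ge\dots\ge\sigma_e$. Put $n_j=\sigma_jn\ge1$ and $V_U=\prod_{j\in U}n_j$, and choose
$$T=\{j<e:j\text{ odd}\},\qquad T'=[e]\setminus T .$$

We first bound $\Lambda$, by merging the modes of $H_b$ into three groups.

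- If $e$ is odd and $V_T\le\sqrt V$, use the groups $T$, $T'\setminus\{e\}$ and $\{e\}$. Here $V_{T'\setminus\{e\}}\le V_T$.
- Otherwise $V_{T'}\le\sqrt V$. Use the groups $T'$, $T\setminus\{1\}$ and $\{1\}$, where an empty group has size 1. Here $V_{T\setminus\{1\}}\le V_{T'}$.

Apply Lemma 2.8 and then Proposition 2.7, exchanging $T$ and $T'$ in the second case. Together with (2.3) this gives
$$m_b\lesssim\min\Big\{V,\ \frac{\sqrt V+n_1}{\gamma_T\gamma_{T'}}\Big\}\log n. \tag{3.4}$$
We bound the minimum in three cases.

*Case $e=2$.* Here $\gamma_T\gamma_{T'}=P^{p-2}$. The minimum is $\lesssim\min\{n^2P,\ nP^{2-p}\}\le n^{2-1/(p-1)}$.

*Case $e\ge\max(3,p)$.* Here $r_T=r_{T'}=h$ and $(p+1)/h\le3$, so $\gamma_T\gamma_{T'}\ge1$. The minimum is $\lesssim n^{e/2}\le n^{f_e(e/2)}$.

*Case $3\le e<p$.* Here $r_T=|T|$ and $r_{T'}=|T'|$. Let $\bar\sigma$, $\bar\sigma_T$ and $\bar\sigma_{T'}$ be the geometric means of the $\sigma_j$ over $[e]$, $T$ and $T'$. Put $s=\bar\sigma n\in[1,n]$, so that $V=s^e$.

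Since $\bar\sigma_T\ge\bar\sigma_{T'}$ and $|T|\le|T'|$, we have $\bar\sigma_T\bar\sigma_{T'}\ge\bar\sigma^2$. Therefore
$$\frac1{\gamma_T\gamma_{T'}}=\Big(\frac ns\Big)^{q_e}\Big(\frac{\bar\sigma^2}{\bar\sigma_T\bar\sigma_{T'}}\Big)^{p+1}\le\Big(\frac ns\Big)^{q_e}.$$
If $n_1\le\sqrt V$, the minimum in (3.4) is thus
$$\lesssim\min\{s^e,\ s^{e/2}(n/s)^{q_e}\}\le n^{f_e(e/2)}. \tag{3.5}$$
If $n_1>\sqrt V$ and $e\ge4$, then $V<n^2\le n^{f_e(e/2)}$. Finally, if $e=3$, then $\bar\sigma^2/(\bar\sigma_T\bar\sigma_{T'})=(s/n_1)^{1/2}$. This gives $n_1/(\gamma_T\gamma_{T'})\le s(n/s)^{q_3}$, so (3.5) holds again. ∎
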